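# One binary auxiliary variable can replace knowledge of the missingness graph

Claude

*Autonomous unpublished manuscript*

## Abstract

When data are missing not at random (MNAR), the functional that identifies $E[Y\mid X]$ depends on a missingness graph that is seldom known. Mathur et al. proposed comparing functionals by domination. We ask whether one functional can match all others, by being correct whenever the true graph identifies $E[Y\mid X]$.

In general no such functional exists. We prove that, for complete $X$, one does exist as soon as a single complete binary variable is not a direct cause of missingness. The analyst need not know which variable this is. The functional $\mu^*$ is then correct under every graph that identifies $E[Y\mid X]$ without restricting the distribution of the data. Under any other mechanism it is either correct or abstains. Both statements hold outside a null set of values of finitely many association parameters.

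The outcome and any number of incomplete auxiliaries may be continuous. No completeness condition is needed, the full law need not be identified, and no identifying formula needs to be known. If the incomplete predictors take $d$ values, a variable with $d+1$ levels suffices, and this number cannot be lowered in general.

We also show that the extra variable is unnecessary for categorical data with complete $X$ and conditionally independent indicators, and we give finite-sample intervals.

## 1. Introduction

Missingness graphs identify many estimands for which analyses assuming missingness at random (MAR) are biased [2–5]. To use these results, an analyst must supply the graph. Different graphs give different functionals, and the data are generally thought unable to choose among them [2, 6].

One exception is known. Nabi et al. [3] showed that a single functional is correct in every graph that identifies the *full law*, the joint distribution of the variables and their missingness indicators. Mathur et al. [1] observed that this leaves out graphs that identify a conditional mean but not the full law. They introduced a functional $\mu_{\rm MIA}$, which marginalizes over incomplete auxiliary variables. In two cases they showed that it *dominates* the MAR functional, meaning that it is correct for strictly more MNAR distributions. When its conditions fail, the estimand may still be identified by some other functional. They expected that even choosing a valid set of auxiliaries would take detailed knowledge of the mechanism.

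We study how far domination can be taken. The best possible functional would be correct whenever an analyst who knew the graph could identify the estimand. Our main result, Theorem 1, constructs such a functional from one complete binary variable that does not directly affect missingness.

This variable is a shadow variable [7, 8], but it is far too coarse to identify the estimand in the usual way. That would require a completeness condition, which a binary variable cannot satisfy for an outcome with more than two values. Here it serves as a check. We show that it generically exposes every identifying model that gives the wrong answer, even a model whose mechanism has infinitely many unidentified parameters.

Section 2 gives definitions, and Section 3 explains the idea for explicit weights. Section 4 states the main results, Section 5 treats estimation, and Section 6 discusses earlier work and limitations. Proofs are collected in the Supplement.

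## 2. Preliminaries

### 2.1. Notation

As in [1], $V=X\cup\{Y\}$ denotes the analysis variables, $W$ the auxiliaries, and $L=V\cup W$. Superscripts $+$ and $-$ mark complete and incomplete members. The indicators are $R$, with $R_j=1$ when $L_j$ is observed. Variables take values in standard Borel spaces, and $Y$ is real and integrable. The incomplete predictors $X^-$ jointly take $d<\infty$ values, with $d=1$ when $X$ is complete.

A full law consists of a *target law* $q$ for $L$ and a *mechanism* $\pi(r\mid l)$. For a finite signed measure $s$, let $F(s,\pi)$ be the measure obtained from $s(dl)\pi(r\mid l)$ by integrating out the missing entries. Thus $F(q,\pi)$ is the *observed law*. Let $\mathcal E$ be the event that all of $V$ is observed.

### 2.2. Assumptions on the data-generating model

Let $C$ collect the complete categorical variables other than $Y$. Fix a bounded, measurable, one-to-one real function $\varphi$ of $(X^-,Y)$. For complete $X$ and bounded $Y$, one can take $\varphi=Y$. Given a full law $P$ and one number $t_c$ for each value $c$ of $C$, define the *tilted law*

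$$P_t(dl,r)\ \propto\ \exp\{t_c\,\varphi(x^-,y)\}\,P(dl,r).$$

Tilting leaves the mechanism unchanged. For complete $X$ and binary $Y$, it shifts the log odds of $Y$ within each cell of $C$.

Our main result holds for **every** $P$ and Lebesgue-almost every $t$. It therefore excludes only exact coincidences between the mechanism and these finitely many parameters. Section 6.3 discusses when such coincidences are a concern.

### 2.3. Missingness models

**Definition 1 (Identifying model).** A *model* is a set of full laws, possibly on various state spaces, with $\pi(\mathbf 1\mid L)>0$ almost surely. It must be closed under two operations:

- **(M1)** replacing the target law by one with the same null sets, while keeping the mechanism;
- **(M2)** attaching to a variable an independent fair sign, which is observed when that variable is.

A model is *identifying* if any two of its laws with the same observed law have the same conditional law of $Y$ given $X$.

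These conditions say that a model restricts the mechanism only and does not fix the number of categories. We also impose a measurability condition, which holds for models defined by conditional independences (Supplement S1).

The main examples are missingness graphs with unrestricted target law, as in [5]. Each indicator depends on its parents in a directed acyclic graph, and every pattern has positive probability. Parents may be members of $L$, other indicators, or unmeasured variables independent of $L$ and of each other. Self-censoring edges $L_j\to R_j$ are allowed.

A graph is identifying exactly when it nonparametrically identifies $E[Y\mid X]$. Indeed, if $\psi$ maps the outcome one-to-one into $(0,1)$, then both $\psi$ and $\psi+1_A$ are recodings of the outcome, and their difference is $1_A$. Other examples of models are monotone or nonmonotone MAR and the no-self-censoring model [9, 10].

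Throughout, $\mathfrak M$ is any countable family of identifying models. It may contain all identifying graphs.

## 3. Checking weights in a second stratum

Consider one stratum of the complete variables, with $X$ complete and $Y$ bounded. Let $K$ be a bounded weight that vanishes for incomplete cases, and let $\Omega=E[K\mid L]$. By Theorem 1 of [1], the weighted mean is correct exactly when $\mathrm{Cov}(\Omega,Y)=0$. This covariance is not observable. However, under the tilt $e^{tY}$,

$$\frac{d}{dt}E_t[K]=\mathrm{Cov}_t(\Omega,Y), \tag{1}$$

and $E_t[K]$ is observable.

Suppose that $K$ was fitted in a different stratum, so that it does not depend on $t$. Solutions of $E_t[K]=1$ at which the derivative is nonzero are isolated. Hence, for all but countably many $t$, transported weights that average to one give the correct mean.

This argument does not yet cover an arbitrary identifying model. Such a model need not come with weights or with any formula. Its mechanism is typically unidentified, so a wrong model may have infinitely many parameters with which to fit the second stratum. With incomplete predictors, even the law of $X$ may be unidentified. The next section deals with these difficulties.

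## 4. Main results

### 4.1. Some information about the graph is necessary

Let $X=\emptyset$, and let $Y$ and $W$ be binary and incomplete. Consider

$$G_1:\ R_W\to R_Y\leftarrow W,\qquad\qquad G_2:\ R_Y\to R_W\leftarrow W.$$

Under $G_1$, $E[Y]=\mu_{\rm MIA}$. Under $G_2$, $E[Y]=E[Y\mid R_Y=1]$. This setting belongs to both domination cases of [1].

**Proposition 1.** There is a nonempty open set of observed laws that both graphs generate, with different values of $E[Y]$. No measurable functional is correct for almost every parameter value of both graphs.

This is a version of the impossibility described by Mohan and Pearl [2], in a form that survives the removal of null sets.

### 4.2. A property of every identifying model

Identification compares two laws that agree on all observed data. The next lemma extends it to reweightings that agree only on $\mathcal E$.

**Lemma 1 (Reweighting).** Let $(q,\pi)$ and $(\tilde q,\tilde\pi)$ belong to an identifying model and have the same observed law. Let $f$ and $\tilde f$ be functions of $L$, integrable under $q$ and $\tilde q$ respectively, and bounded in absolute value by a finite function of $V$. If

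$$F(fq,\pi)=F(\tilde f\tilde q,\tilde\pi)\quad\text{on }\mathcal E,$$

then $E_q[f\mid V]=E_{\tilde q}[\tilde f\mid V]$ almost surely.

For complete $X$, it follows that once a model fits one stratum, its unidentified parameters cannot alter the law of $V$ that it infers in another stratum sharing the mechanism.

### 4.3. A functional that matches every identifying graph

**Definition 2 (Candidate).** A full law $Q$ is a *candidate* if it belongs to a model in $\mathfrak M$ and some subvector $Z$ of $C$, with at least $d+1$ levels, satisfies both of the following under $Q$:

- **(C1)** $Z\perp\!\!\!\perp R\mid L\setminus Z$;
- **(C2)** $Q(Z=z\mid L\setminus Z)\ge\delta(V\setminus Z)$ for each level $z$ and some positive function $\delta$.

We call $Z$ a *check variable*. It may consist of predictors or auxiliaries. For categorical $W$, (C2) is ordinary positivity.

**Definition 3 (The functional $\mu^*$).** Given an observed law, consider all candidates that generate it. If there is at least one, and they agree on the law of $Y$ given $X$, then $\mu^*$ is the mean of that conditional law. Otherwise $\mu^*$ *abstains*.

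**Theorem 1.** Let $P$ be any full law. For almost every $t$, every candidate that generates the observed law of $P_t$ gives $V$ the same distribution as $P_t$ does. Consequently:

**(a)** Whatever the true mechanism, for almost every $t$, $\mu^*$ is correct at $P_t$ or abstains.

**(b)** If $P$ belongs to any model in $\mathfrak M$ and has a check variable, then $\mu^*$ is correct at $P_t$ for almost every $t$. At the remaining values of $t$ it abstains.

Part (a) does not assume that any variable satisfies (C1). Part (b) says that $\mu^*$ generically does as well as an analyst who knows the graph. Under the premise of (b), the exceptions can be recognized from the observed law.

**Corollary 1 (Categorical data).** Suppose all variables are categorical.

**(a)** For every mechanism and almost every target law, every candidate that generates the observed law gives $V$ its true distribution.

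**(b)** Fix any law of $(L\setminus Z,R)$, and generate $Z$ from $s(z\mid l\setminus z)$, so that (C1) holds. For almost every $s$, the same conclusion holds for candidates with check variable $Z$.

Part (b) places no condition on the original data-generating model, which may have unmeasured common causes of data and missingness.

**Corollary 2 (Domination).** Given any functional $\mu$, let $\mu^+$ equal $\mu^*$ when $\mu^*$ does not abstain, and $\mu$ otherwise. For every $P$ and almost every $t$, $\mu^+$ is correct at $P_t$ if $\mu$ is correct there or if $P$ is a candidate.

In the setting of Section 4.1, add a complete binary auxiliary and let $G_1,G_2\in\mathfrak M$. The improvement is then strict, on a set of positive measure in one of these graphs, for every $\mu$ that is continuous at positive observed laws. This includes $\mu_{\rm MIA}$.

The number of levels in Definition 2 is optimal.

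**Proposition 2.** For each $d\ge1$ there is an identifying model with the following property. Suppose $C=Z$ has only $d$ levels. Then any measurable functional that is correct for almost every law of the model is wrong on a set of positive measure within a larger family satisfying (C1).

### 4.4. A case that needs no check variable

For categorical data, each positive observed law is generated by exactly one positive full law with $L_j\perp\!\!\!\perp R_j\mid L_{-j},R_{-j}$ for every incomplete $L_j$ [9, 10]. Let $\mu_{\rm NSC}$ be the conditional mean under this no-self-censoring law.

**Theorem 2.** Let $X$ be complete. Let $G$ have no unmeasured variables and no edges between indicators; self-censoring is allowed. If $G$ is identifying for positive laws on all finite state spaces, then $\mu_{\rm NSC}$ is correct for every such law of $G$.

In this class, the functional of [3] is therefore correct for the estimand even when the full law is not identified. By Proposition 1, allowing one edge between indicators, of unknown direction, makes such a statement false for every functional.

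### 4.5. Practical considerations

Possible check variables include a blinded treatment assignment and a registry variable that plays no part in response. In simulation models (a), (d) and (f) of [1], the predictor $X_1$ qualifies.

An incomplete categorical auxiliary can also serve, if "missing" is treated as a further category. It may censor itself. Condition (C1) then requires the recoded variable to be independent of the other indicators given the other variables.

Theorem 1 also applies after auxiliaries are discarded, so a check variable is needed only for a subset of variables that identifies the estimand.

## 5. Estimation

When the models under consideration supply weights, identity (1) has a finite-sample counterpart. Fit each model's weights outside the stratum of interest, and compute their average inside it. Write $E_n$ for the average over $n$ independent individuals from that stratum.

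**Theorem 3.** Let $Y\in[0,1]$, and let the stratum have law $P_t\propto e^{tY}P$, where $P$ is any full law. Suppose $t$ is drawn from a density on $[-1,1]$ bounded by $b$.

Let $K_1,\dots,K_J$ be functions of the observed data, chosen independently of $t$ and the sample. Assume they take values in $[0,\Gamma]$, with $\Gamma\ge1$, and vanish when $Y$ is missing. For $0<\alpha<1/2$, put

$$\varepsilon=\Gamma\sqrt{\frac{\log(4J/\alpha)}{2n}},\qquad \Lambda=\frac{2bJ}{\alpha}\Big(8+\log\frac\Gamma\varepsilon\Big)^2,$$

and assume $\varepsilon\le\Gamma$. With probability at least $1-2\alpha$ over $t$ and the sample,

$$\big|E_n[K_jY]-E_t[Y]\big|\le\Lambda\big(|E_n[K_j]-1|+5\varepsilon\big)\qquad\text{for all }j.$$

The analyst may therefore report the interval for the weights whose average is closest to one. Coverage requires none of the models to be correct. Suppose some $K_j$ has $E_t[K_j]=1+O_p(n^{-1/2})$, as with a correct, transportable response model estimated at the parametric rate. Then the reported interval has length $O_p(n^{-1/2}\log^2 n)$.

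## 6. Discussion

### 6.1. Summary and implications

No functional is correct under all identifying graphs. For complete $X$, one binary variable with no direct effect on missingness generically removes this obstacle, however many incomplete auxiliaries there are. An investigator who suspects MNAR may thus gain more from collecting such a variable than from settling every edge of a graph.

### 6.2. Connections to previous literature

The closest results are the single functional of [3], which requires an identified full law, and the comparison of two functionals in [1].

Shadow-variable identification [7, 8] and its multivariate relatives [11, 12] use completeness or rank conditions within a specified model. Such variables have also been used to test MAR [13] and to select parametric response models by a weighting check [14]. Wang et al. [15] select among models for sequential outcomes, and Nabi and Bhattacharya [16] derive tests for particular classes of graphs. Tikka [17] checks whether a formula remains valid in a second, known diagram.

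Theorem 1 covers all identifying models at once, and it shows that fitting the data generically implies correctness of the estimand. Because its proof uses only the fact of identification, it needs no complete identification algorithm. This is useful because, in related problems, identified quantities need not have rational formulas [18].

Several ingredients are borrowed. Checking that weights average to one is a familiar diagnostic [19], and comparison across strata underlies invariant causal prediction [20]. Our use of "almost every" follows the notion of prevalence [21]. Parity constructions like the one behind Lemma 1 are standard in proofs of nonidentification [22].

### 6.3. Limitations

Excluding a null set of tilts is a substantive assumption, and faithfulness does not imply it. For example, under $Z\to Y\leftarrow U\to R_Y$ with $U$ unmeasured, the mechanism is tied to the target law so that $R_Y\perp\!\!\!\perp Z$. The observed law then looks missing completely at random, and $\mu^*$ can be wrong. So can any functional that is correct under missingness completely at random. Here (C1) fails, so Theorem 1(b) and Corollary 1(b) are unaffected.

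We do not cover identification that relies on restrictions on the target law, and the incomplete predictors must be categorical. We give no efficient search over graphs. Finally, coverage in Theorem 3 is averaged over $t$, its constants are conservative, and we have not studied it by simulation.

## References

1. Mathur MB, Seaman S, Zhang W, McGrath S, Shpitser I. Estimating conditional means under missingness-not-at-random with incomplete auxiliary variables. arXiv:2611.26891, 2026.
2. Mohan K, Pearl J. Graphical models for processing missing data. *JASA*, 2021.
3. Nabi R, Bhattacharya R, Shpitser I. Full law identification in graphical models of missing data: completeness results. *ICML*, 2020.
4. Bhattacharya R, Nabi R, Shpitser I, Robins JM. Identification in missing data models represented by directed acyclic graphs. *UAI*, 2019.
5. Guo A, Nabi R. Weighting-based identification and estimation in graphical models of missing data. arXiv:2602.10969, 2026.
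6. Molenberghs G, Beunckens C, Sotto C, Kenward MG. Every missingness not at random model has a missingness at random counterpart with equal fit. *JRSS B*, 2008.
7. D'Haultfœuille X. A new instrumental method for dealing with endogenous selection. *J Econometrics*, 2010.
8. Miao W, Tchetgen Tchetgen EJ. On varieties of doubly robust estimators under missingness not at random with a shadow variable. *Biometrika*, 2016.
9. Shpitser I. Consistent estimation of functions of data missing non-monotonically and not at random. *NeurIPS*, 2016.
10. Sadinle M, Reiter JP. Itemwise conditionally independent nonresponse modelling for incomplete multivariate data. *Biometrika*, 2017.
11. Li Y, Miao W, Shpitser I, Tchetgen Tchetgen EJ. A self-censoring model for multivariate nonignorable nonmonotone missing data. arXiv:2207.08535, 2022.
12. Tikka S, Karvanen J. Full law identification under missing data with categorical variables. arXiv:2402.05633, 2024.
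13. Breunig C. Testing missing at random using instrumental variables. *J Bus Econ Stat*, 2019.
14. Wang L, Shao J, Fang F. Propensity model selection with nonignorable nonresponse and instrument variable. *Stat Sinica*, 2021.
15. Wang Y, Liu Y, Luo S. Selecting among missingness models for sequential outcomes with nonignorable nonresponse. arXiv:2608.09026, 2026.
16. Nabi R, Bhattacharya R. On testability and goodness of fit tests in missing data models. *UAI*, 2023.
17. Tikka S. Validating identifying functionals across causal diagrams. arXiv:2612.07232, 2026.
18. Kivva Y, Novik A, Kiyavash N. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916, 2026.
19. Cole SR, Hernán MA. Constructing inverse probability weights for marginal structural models. *Am J Epidemiol*, 2008.
20. Peters J, Bühlmann P, Meinshausen N. Causal inference by using invariant prediction. *JRSS B*, 2016.
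21. Hunt BR, Sauer T, Yorke JA. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull AMS*, 1992.
22. Shpitser I, Pearl J. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.
23. Kechris AS. *Classical Descriptive Set Theory*. Springer, 1995.

---

# Supplement

## S1. Theoretical preliminaries

We use two elementary facts. First, since $V$ is observed on $\mathcal E$,

$$F\big(h(V)s,\pi\big)=h(V)\,F(s,\pi)\quad\text{on }\mathcal E \tag{S1}$$

for every bounded $h$. Second, two laws in a model with the same observed law have equivalent target laws. This is because each target law has the same null sets as the common complete-case measure.

**Measurability.** We require that, on each state space, the laws of a model form an analytic set. Conditional probabilities can be computed as limits along a fixed refining sequence of finite partitions, so they have versions that are jointly Borel in the law and the point. Conditional independence and positivity are therefore Borel conditions.

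Condition (C2) is also Borel. It says that, almost surely, $Q\{Q(Z=z\mid L\setminus Z)<1/n\mid V\setminus Z\}=0$ for some $n$. Marginalizing unmeasured variables sends Borel sets of laws to analytic sets. Projections of analytic sets are analytic, and analytic subsets of Euclidean space are Lebesgue measurable [23].

**Lemma S1.** Let $\sigma$ be a finite signed measure on the values of $(X^-,Y)$. If $\int e^{t\varphi}d\sigma=0$ for infinitely many $t$ in a bounded interval, then $\sigma=0$.

*Proof.* The integral is an entire function of $t$, so it vanishes identically. The image of $\sigma$ under $\varphi$ then has bounded support and zero moments, so it is zero. A one-to-one Borel map is a Borel isomorphism onto its image [23]. Hence $\sigma=0$. ∎

## S2. Proofs of theoretical results

### S2.1. Proposition 1

Let $Y\perp\!\!\!\perp R\mid W$, with $P(Y=1\mid W=0)=0.1$ and $P(Y=1\mid W=1)=0.9$. Specify $60\,P(W=w,R_W,R_Y)$ as follows.

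| $(R_W,R_Y)$ | $w=0$ | $w=1$ |
|---|---|---|
| $(1,1)$ | 12 | 12 |
| $(1,0)$ | 9 | 3 |
| $(0,1)$ | 3 | 9 |
| $(0,0)$, first law | 11 | 1 |
| $(0,0)$, second law | 1 | 11 |

The two observed laws agree. In the first law $P(R_W=1\mid W)=0.6$, so it belongs to $G_1$, and $E[Y]=13/30$. In the second $P(R_Y=1\mid W)=0.6$, so it belongs to $G_2$, and $E[Y]=17/30$.

Any nearby observed law directly gives $p(y\mid w)$ and the probabilities $a_w$ and $b_w$ in the first two rows. The third row $c_w$ solves the nonsingular system

$$\sum_w c_w\,p(y\mid w)=P(y,R_W=0,R_Y=1).$$

Then $p(w)\propto a_w+b_w$ under $G_1$, and $p(w)\propto a_w+c_w$ under $G_2$. Subtraction gives the last row, which remains positive.

Each graph's eight parameters are thus locally diffeomorphic to the observed law. A functional correct almost everywhere in both graphs would take two different values at almost every nearby observed law. ∎

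### S2.2. Lemma 1

Choose a bounded function $\epsilon(V)>0$ with $|\epsilon f|\le1/2$ and $|\epsilon\tilde f|\le1/2$. Attach a sign to $Y$ and to each member of $X^-$. Let there be $m$ signs $\xi=(\xi_X,\xi_Y)$, with product $\chi$. Define

$$q^*(dl,\xi)=2^{-m}\{1+\chi\,\epsilon(v)f(l)\}\,q(dl),$$

and define $\tilde q^*$ in the same way from $\tilde q$ and $\tilde f$. Keep the mechanisms, which ignore the signs. By (M2) and (M1), both new laws belong to the model.

Their observed laws agree. Outside $\mathcal E$, at least one sign is missing, and summing over it removes the term containing $\chi$. What remains is the same for both laws. On $\mathcal E$, (S1) shows that the first observed law is

$$2^{-m}\{F(q,\pi)+\chi\,\epsilon(V)F(fq,\pi)\},$$

which equals the second by hypothesis.

Because the model is identifying, the conditional law of $(Y,\xi_Y)$ given $(X,\xi_X)$ is the same under $q^*$ and $\tilde q^*$. These target laws are equivalent, so they also share the conditional law of $\xi_Y$ given $(V,\xi_X)$. Under $q^*$ that law is

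$$\tfrac12\{1+\chi\,\epsilon(V)E_q[f\mid V]\},$$

and the analogous formula holds under $\tilde q^*$. The conclusion follows. ∎

### S2.3. Theorem 1

**Step 1: Reduction.** There are countably many choices of a model, a subvector $Z$ with at least $d+1$ levels, and a level $z^*$. Fix one choice. Let $N$ be the set of $t$ for which some candidate from this model, with check variable $Z$, has the observed law of $P_t$ but a different law of $V$ given $Z=z^*$. Since $Z$ is complete, it suffices to show that $N$ is null. The set $N$ is a projection of an analytic set of pairs $(t,Q)$, so it is measurable.

Label $d+1$ of the levels $0,\dots,d$, with $z^*=d$. Consider the $d$-dimensional subspace of tilts that equal $t_z$ on cells with $Z=z\in\{1,\dots,d\}$ and vanish elsewhere. We have $(P_t)_{t'}=P_{t+t'}$, and $P$ is arbitrary. By Fubini's theorem, it therefore suffices to prove the claim within this subspace.

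Call a candidate of the chosen kind a *fit* if it generates the observed law of $P_t$ for some $t$ in the subspace. Different fits may correspond to different $t$. We may assume that a fit exists.

**Step 2: What all fits share.** For a fit with mechanism $\pi$, let $q_z$ be the law of $L\setminus Z$ given $Z=z$. By (C2), these laws are equivalent, and $g_z=dq_z/dq_0$ is positive and bounded by a function of $V\setminus Z$. By (C1), $\pi$ is the same in every stratum.

By (M1), the model contains the law with mechanism $\pi$ under which $L\setminus Z$ has law $q_0$ and $Z$ is independent and uniform on its levels. We apply identification and Lemma 1 to these laws. Since $Z$ plays no part in them, we now omit it from $L$, $V$ and $X$.

Stratum 0 is not tilted, so $F(q_0,\pi)$ is the same for every fit. Hence all fits share:

- the null sets of $q_0$;
- the law $\lambda$ of $X^+$ under $q_0$;
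- the conditional law $\nu_x$ of $Y$ given $X=x$ under $q_0$.

The probabilities $u(j\mid x^+)=q_0(X^-=j\mid x^+)$ may vary between fits. Their support $S(x^+)$ does not, up to $\lambda$-null sets.

For $1\le z\le d$, let $m_z$ be the observed law of $P$ in stratum $z$, and put

$$c_z=\frac{e^{t_z\varphi}}{E_P[e^{t_z\varphi}\mid Z=z]}.$$

By (S1), a fit at $t$ satisfies $F(g_zq_0,\pi)=c_zm_z$ on $\mathcal E$. Applying (S1) again,

$$F\big((g_z/c_z)\,q_0,\pi\big)=m_z\quad\text{on }\mathcal E.$$

The right side depends neither on the fit nor on $t$. Lemma 1, applied to any two fits, shows that

$$\kappa_z=E_{q_0}[g_z\mid V]/c_z$$

is the same positive function for all of them. Fix versions of $\kappa_z$, $\nu_x$ and $S$ from one fit. Writing $x=(x^+,j)$, every fit satisfies

$$q_z(dv)=c_z\,\kappa_z(v)\,u(j\mid x^+)\,\nu_x(dy)\,\lambda(dx^+). \tag{S2}$$

Thus the only freedom left to a fit, as far as $V$ is concerned, lies in $u$.

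**Step 3: One linear equation from each stratum.** Since $X^+$ is complete, its law in stratum $z$ under $P_t$ equals its law under $q_z$. This law is absolutely continuous with respect to $\lambda$, and hence so is the corresponding law under $P$. We can therefore write

$$P_t(dv\mid Z=z)=c_z\,\rho_z(j,dy\mid x^+)\,\lambda(dx^+), \tag{S3}$$

where the finite kernel $\rho_z$ does not depend on $t$. For $j\in S(x^+)$, define

$$A_z(j,x^+;\tau)=\int e^{\tau\varphi(j,y)}\kappa_z(x,y)\,\nu_x(dy).$$

For $\lambda$-almost every $x^+$ this is finite and analytic in $\tau$, because $\kappa_z$ is $q_0$-integrable and $\varphi$ is bounded. Equating the $X^+$-margins of (S2) and (S3) gives, for $\lambda$-almost every $x^+$,

$$\sum_{j\in S(x^+)}u(j\mid x^+)\,A_z(j,x^+;t_z)=\int e^{t_z\varphi}\,d\rho_z(\cdot\mid x^+). \tag{S4}$$

**Step 4: Strata $1,\dots,d-1$ determine $u$.** If $d=1$, then $u=1$ and there is nothing to prove. Otherwise, fix $x^+$ and let $k=|S(x^+)|\le d$.

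For each $z$, the vectors $A_z(\cdot,x^+;\tau)$, $\tau\in\mathbb R$, span $\mathbb R^k$. To see this, suppose $\beta$ is orthogonal to all of them. Lemma S1 shows that the signed measure $\beta_j\kappa_z(x,y)\nu_x(dy)$ vanishes. Since $\kappa_z>0$, we get $\beta=0$.

We can therefore choose $t_1,\dots,t_{k-1}$ successively so that

$$(1,\dots,1),\quad A_1(\cdot,x^+;t_1),\quad\dots,\quad A_{k-1}(\cdot,x^+;t_{k-1})$$

form a basis. Their determinant is analytic and not identically zero, so it is nonzero almost everywhere. By Fubini's theorem, for almost every $(t_1,\dots,t_{d-1})$ it is nonzero for $\lambda$-almost every $x^+$.

Fix such values. Equations (S4) for $z<d$, together with $\sum_ju(j\mid x^+)=1$, then have at most one solution. All fits with these values of $t_1,\dots,t_{d-1}$ thus have the same $u$, whatever their value of $t_d$.

**Step 5: Stratum $d$ checks the answer.** If fits exist for only countably many $t_d$, the corresponding section of $N$ is countable.

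Otherwise, choose a bounded sequence of distinct values of $t_d$ that admit fits. For $\lambda$-almost every $x^+$, (S4) with $z=d$ holds along the whole sequence, with the same $u$. Lemma S1 gives

$$u(j\mid x^+)\,\kappa_d(x,y)\,\nu_x(dy)=\rho_d(j,dy\mid x^+).$$

So (S2) and (S3) coincide for $z=d$ and every such fit, and the section of $N$ is empty. In both cases the section is null. Hence $N$ is null.

**Step 6: Consequences.** Part (a) follows from Definition 3. For (b), suppose $P$ is a candidate. Every $P_t$ is then a candidate, by (M1) and because a bounded tilt preserves (C1) and (C2). The true law is thus among those considered in Definition 3, so $\mu^*$ is never wrong. For almost every $t$ all these laws agree, so it does not abstain. ∎

### S2.4. Corollaries 1 and 2

For Corollary 1(a), fix the mechanism. Tilts act as translations of the unnormalized log cell probabilities. The exceptional set is measurable, as in Step 1, so Theorem 1 and Fubini's theorem show that it is null.

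For Corollary 1(b), label the levels as in Step 1. Multiply $s(z\mid\cdot)$ by $e^{t_z\varphi}$ for $1\le z\le d$, and rescale the remaining levels proportionally. This is possible for $t$ in an open set. Use as coordinates the logarithms of these $d$ probabilities and the relative proportions of the others. The perturbations are then translations, so Fubini's theorem applies again.

Strata $1,\dots,d$ are tilted exactly as before, while the pooled observed law of the variables other than $Z$ stays fixed. Steps 2–5 therefore apply with $q_0$ replaced by the pooled law of $L\setminus Z$.

The first claim of Corollary 2 follows directly from Theorem 1. For the second, add an independent fair binary $Z$ to the two laws in S2.1. Both become candidates with the same observed law, so $\mu$ is wrong at one of them. By continuity, it is wrong throughout a neighborhood in the corresponding graph. By Corollary 1(a), $\mu^+$ is correct almost everywhere in that neighborhood. ∎

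### S2.5. Proposition 2

Let $X$ have $d$ values and $Y$ be binary, with $X$ and $Y$ observed or missing together. When $d=1$, omit $X$. Take the model in which the probability of being missing depends only on $X$. It is identifying, by complete-case analysis.

Consider the larger family in which the odds of being missing are $o(x,y)$. Up to normalization, an observed law consists of complete-case masses $a(x,y,z)$ and the masses

$$b(z)=\sum_{x,y}a(x,y,z)\,o(x,y).$$

Choose a positive $a$ for which the $d\times d$ matrix $\sum_ya(x,y,z)$ is nonsingular, and take $o=1$. Near this point, $(a,o)\mapsto(a,b)$ is a diffeomorphism on the model and a submersion on the larger family.

A functional that is correct almost everywhere in the model therefore equals the complete-case mean at almost every nearby observed law. It does so at almost every nearby law of the larger family as well. But the true target law is proportional to $a(1+o)$, so the complete-case mean is wrong whenever $o(x,0)\ne o(x,1)$. ∎

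### S2.6. Theorem 2

The claim is trivial if $Y$ is complete. Otherwise, let $A$ be the smallest set that contains $Y$, all complete variables, and every parent of an indicator of a member of $A$.

**Step 1: No member of $A$ censors itself.** Suppose one does. Then there are distinct incomplete variables $L_0=Y,L_1,\dots,L_m$ with $L_i\to R_{i-1}$ for $1\le i\le m$ and $L_m\to R_m$. If $m=0$, the outcome censors itself, which precludes identification [2]. So assume $m\ge1$.

Give every variable the values $1,2,3$, and let $q$ be uniform. Under $\pi$, let $R_{i-1}=1$ with probability $L_i/4$ for $1\le i\le m$, and let all other indicators be fair coins. Define the function $\eta=(1,-2,1)/10$ on $\{1,2,3\}$. Obtain $\tilde\pi$ by changing the probability that $R_m=1$ to $1/[2\{1+\eta(L_m)\}]$.

For any signed measure $s$, put $\tilde s=\{1+\eta(l_m)\}s$. Then $\tilde s\tilde\pi-s\pi$ vanishes when $r_m=1$. When $r_m=0$, it equals

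$$\eta(l_m)\,s(l)\prod_{j\ne m}\pi_j(r_j\mid l). \tag{S5}$$

First take $s=q$. The product is affine in $l_m$, and $\eta$ is orthogonal to affine functions. So (S5) sums to zero over $l_m$, and $(q,\pi)$ and $(\tilde q,\tilde\pi)$ have the same observed law.

Next take $s=fq$, where

$$f=\frac{\prod_{i=1}^mh(l_i)}{\eta(l_m)},\qquad h=(2,-1,0).$$

Then $\tilde s=f\tilde q$. In a pattern with $r_0=1$ and $r_m=0$, some $i$ has $r_{i-1}=1$ and $r_i=0$. Summing (S5) over $l_i$ produces the factor $\sum_ah(a)a/4=0$. Thus $F(fq,\pi)=F(f\tilde q,\tilde\pi)$ on $\mathcal E$. However,

$$E_{\tilde q}[f\mid V]-E_q[f\mid V]=E_q[f\eta]=3^{-m}\ne0.$$

This contradicts Lemma 1.

**Step 2: Correctness.** Let $B=L\setminus A$. By the definition of $A$, the true law factors as

$$p(l_A)\,\pi(r_A\mid l_A)\,p(l_B,r_B\mid l_A).$$

For each $l_A$, replace the last factor by the no-self-censoring law with the same observed law. This changes neither the overall observed law nor the law of $L_A$.

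The resulting full law satisfies the no-self-censoring condition for members of $B$ by construction, and for members of $A$ by Step 1. By uniqueness, it is the law that defines $\mu_{\rm NSC}$. Since $V\subseteq A$, that functional is correct. ∎

### S2.7. Theorem 3

Condition on the weights. Fix one of them, $K$, and let $g(w)=E_P[e^{wY}(K-1)]$. This function is entire, and both $|g(w)|$ and $|g'(w)|$ are at most $\Gamma e^{|w|}$. Let $M(t)=E_P[e^{tY}]$, which is at least $e^{-1}$ on $[-1,1]$. Then

$$E_t[K]-1=\frac{g(t)}{M(t)},\qquad E_t[KY]-E_t[Y]=\frac{g'(t)}{M(t)}.$$

Put $\ell=8+\log(\Gamma/\varepsilon)$ and

$$D=\{t\in[-1,1]:|g'(t)|>\Lambda(|g(t)|+\varepsilon)\}.$$

Note that $\Lambda\ge1$, since $b\ge1/2$. If $D$ contains a point $t_0$, then $|g'(t_0)|>\varepsilon$. Apply Jensen's formula on the circle of radius $2e$ about $t_0$. It shows that $g'$ has at most $1+2e+\log(\Gamma/\varepsilon)\le\ell-1$ zeros within distance 2 of $t_0$.

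So $[-1,1]$ splits into at most $\ell$ intervals on which $g$ is monotone. On each of them,

$$\int\frac{|g'|}{|g|+\varepsilon}\,dt\le2\log(1+e\Gamma/\varepsilon)\le2\ell.$$

Hence $D$ has length at most $2\ell^2/\Lambda$, and $t\in D$ with probability at most $\alpha/J$. With probability at least $1-\alpha$, therefore,

$$|E_t[K_jY]-E_t[Y]|\le\Lambda\big(|E_t[K_j]-1|+e\varepsilon\big)\quad\text{for all }j.$$

By Hoeffding's inequality, with probability at least $1-\alpha$, all $2J$ averages $E_n[K_j]$ and $E_n[K_jY]$ are within $\varepsilon$ of their expectations. The result follows from the triangle inequality, since $\Lambda\ge1$ and $e+2<5$. ∎
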